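# Minimax Universal Regret Against a History-dependent Jammer via History Marking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency-agile radar with $M$ subpulses and $L$ frequencies faces a jammer that reacts to the last $k$ rounds. Liu, Pu, Li and Luo bounded the universal regret after $N$ rounds by $\mathcal O(\sqrt{N|\mathcal H|M\log L})$, where $\mathcal H$ is the history space. Their method learns each history separately. However, the radar writes part of every history, so it can confine the interaction to a small part of $\mathcal H$. We use this to show that, once $N$ exceeds an explicit threshold, the minimax universal regret is at most
$$\sqrt{\frac{N|\mathcal H|}{L}}\left(\frac1{\sqrt k}+\frac1{Mk^{1/4}}\right)$$
up to a power of $\log(2kLM)$. For $M\ge3$ and a jammer with few special actions, we prove a lower bound of the same order. An explicit algorithm attains the rate when $M\ge\sqrt k$. In general it is attained through posterior sampling and minimax duality.

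## I. Introduction

A jammer with digital radio frequency memory can choose its frequencies from a record of recent pulses. Liu, Pu, Li and Luo [1] model it by an unknown rule that maps the last $k$ action pairs to a distribution over jamming actions. Their main result [1, Thm. 2] concerns OMD-OME, which runs online mirror descent (OMD) separately at each history. It compares the radar with the best response in every round and gives
$$\text{U-Regret}_N\le 2\sqrt{(\sigma^2+1)N|\mathcal H|\log|\mathcal A_{\rm R}|},\qquad |\mathcal A_{\rm R}|=L^M, \tag{1}$$
where $\sigma^2$ measures the error in the estimated costs.

Known results already sharpen (1). Each subpulse has a loss vector with at most one nonzero entry. The sparse-loss bound of Kwon and Perchet [2, Thm. 3.1], applied at each history, therefore gives $\mathcal O(\sqrt{N|\mathcal H|\log L/L})$. This is the best bound we know how to obtain from earlier work, and it looks final. The rate in [2] is optimal for a single history. The factor $\sqrt{|\mathcal H|}$ is also optimal in Markov prediction, where the learner does not affect the history [3], [4]. Other work on opponents with memory uses long-run or counterfactual comparators [5], [6], and recent work on predictive jammers compares with fixed base learners [7].

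The radar problem differs from Markov prediction because the history contains the learner's own actions. This raises the question: *how much regret can the radar save by choosing which histories it has to learn?*

When several actions are almost equally good, the choice among them can carry a rare pattern, which we call a marker. Few histories contain a marker, so they are cheap to learn. The contributions are as follows.

- **Two marking algorithms:** The first writes a marker within one pulse, using near-ties in many subpulses. The second also collects isolated near-ties across pulses with the help of a private key.
- **Regret analysis:** Up to logarithmic factors, Theorem 2 improves the bound derived from [2] by the factor $\min\{\sqrt k,Mk^{1/4}\}$. It improves (1) by a further factor $\sqrt{LM}$.
- **Matching lower bound:** Theorem 3 shows that both terms of the rate are necessary, including the exponent $1/4$.

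Several ingredients are borrowed. Choosing among acceptable outputs by a keyed score is the idea behind watermarking of text [8] and of game strategies [9]. Posterior sampling over episodes comes from [10], and the passage from Bayesian to worst-case regret follows [11]. The lower bound is inspired by $p$-tampering [12]. It also uses the observation in [13] that an opponent can store information in its own actions.

Section II gives the model and Section III the tools. Section IV presents the algorithms, Section V the lower bound, and Section VI concludes. Full proofs are in the Appendix.

**Notations:** We write $[N]=\{1,\dots,N\}$, $\mathbb 1$ for an indicator and TV for total variation distance. The letter $C$ denotes positive absolute constants that may change from line to line. Throughout,
$$S=|\mathcal H|,\qquad J=|\mathcal A_{\rm J}|,\qquad \Lambda=\ln(2kLM),\qquad \Gamma=\sqrt{NS\Lambda/(kL)}.$$

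## II. System Model

### A. Actions and Costs

We use the model of [1] and identify the $L\ge2$ frequencies with $\mathbb Z_L$. The action sets are $\mathcal A_{\rm R}=\mathbb Z_L^M$ and $\mathcal A_{\rm J}=\mathbb Z_L^M\cup\mathcal B$, where $\mathcal B$ is a finite set of special actions such as observing. In subpulse $m$, a jamming action $b$ occupies one frequency $b_m$ or none.

The signal-to-interference-plus-noise ratio of subpulse $m$ is $P_{\rm R}/(P_0+P_{\rm J}\mathbb 1(a_m=b_m))$. The cost in [1, Def. 3] clips this ratio at a threshold $c$, averages over subpulses and normalizes. It therefore equals
$$\mathbf U[a,b]=u_0+\frac\kappa M\sum_{m=1}^M\mathbb 1(a_m=b_m),$$
where $u_0$ is a constant and
$$\kappa=\frac{\min\{P_{\rm R}/P_0,c\}-\min\{P_{\rm R}/(P_0+P_{\rm J}),c\}}c\in[0,1].$$
Our strategies use neither $u_0$ nor $\kappa$, so no term like $\sigma^2$ appears.

### B. Universal Regret

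The history in round $n$ is $h_n=(a_i,b_i)_{i=n-k}^{n-1}\in\mathcal H=(\mathcal A_{\rm R}\times\mathcal A_{\rm J})^k$, with $h_1$ given. A *rule* maps $\mathcal H$ to distributions on $\mathcal A_{\rm J}$. The jammer has a fixed unknown rule $\pi$. Given the past, its reply $b_n\sim\pi(h_n)$ is independent of $a_n$. The radar observes $b_n$ after acting.

For a rule $\rho$, let $p^\rho_m(f|h)$ be the probability that $b_m=f$ under $\rho(h)$.

**Definition 1 (Minimax universal regret).** The universal regret of [1] against the best responses to $\pi(h_n)$ is
$$\text{U-Regret}_N=\kappa\,\mathbb E\sum_{n=1}^Ng_n,\qquad g_n=\frac1M\sum_{m=1}^M\Big[p^\pi_m(a_{n,m}|h_n)-\min_fp^\pi_m(f|h_n)\Big].$$
Let $R_N^*$ be the infimum over radar strategies of its supremum over rules $\pi$.

## III. Marker-based Radar Strategy Design

### A. Online Mirror Descent

A *bank* with rate $\eta\in(0,1/2]$ stores a weight for each triple $(h,m,f)$, initially $1$. When called at $h$, it draws each $a_m$ in proportion to the weights of $(h,m,\cdot)$. It then multiplies the weight of each jammed triple $(h,m,b_m)$ by $1-\eta$. The next lemma is the argument of [2], applied to a subset of rounds.

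**Lemma 1 (Regret of a bank).** Suppose that each call is decided before that round's actions are drawn. If the bank is called $T$ times, at $V$ distinct histories, then
$$\mathbb E\sum_{\text{calls}}g_n\le\frac{\eta\,\mathbb ET}L+\frac{\mathbb EV\ln L}\eta.$$

Take $\eta=\sqrt{SL\ln L/N}$ if this is at most $1/2$. Otherwise play uniformly, which has regret at most $\kappa N/L$. For every $N$ this gives the baseline
$$R_N^*\le2\kappa\sqrt{NS\ln L/L}.\tag{2}$$

From now on assume $N\ge4k^2L\Lambda S$. We use two banks, with rates
$$\eta_1=\sqrt{SL\Lambda/(kN)},\qquad\eta_2=\sqrt{kSL\Lambda/N}.$$
By Lemma 1, their total contribution to $\mathbb E\sum g_n$ is at most $C\Gamma$ provided that
$$\mathbb EV\le5S/k\ \text{ for bank 1},\qquad\mathbb ET\le10N/k\ \text{ for bank 2}.\tag{3}$$

### B. Markers

Let $w=\lceil\log_2(k^2(2M\ln L+1))\rceil$, so that $w\le C\Lambda$.

**Lemma 2 (Marker set).** There is a set $Z\subseteq\mathcal A_{\rm R}$ with $|Z|\le2L^M/k^2$ that meets every nonempty product $G_1\times\dots\times G_M$ having at least $w$ factors of size two or more.

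Fix such a set. A history is *$Z$-marked* if one of its radar actions lies in $Z$. At most $2S/k$ histories are $Z$-marked.

### C. Near-optimal Actions

For $j\ge0$ put
$$n_j=2^j\lceil N/(k^2S)\rceil,\qquad r_j=\sqrt{(4\Lambda+j)/n_j}.$$
A history has *level* $j$ if its number of earlier visits lies in $[n_j,2n_j)$. With fewer than $n_0$ visits it has no level. Let $\hat p^{\,j}_m(\cdot|h)$ be the empirical marginals of the first $n_j$ replies at $h$, and set
$$e_j(\rho,h)=\max_{m,f}\Big|\sqrt{p_m^\rho(f|h)}-\sqrt{\hat p^{\,j}_m(f|h)}\Big|.$$
We say that $\rho$ *fits $h$ at level $j$* if $e_j(\rho,h)\le r_j$.

For an integer parameter $1\le t\le18k$, put $\varepsilon_1=\sqrt{\Lambda kS/N}$ and $\varepsilon_2=\varepsilon_1/\sqrt t$. The assumption on $N$ gives $\varepsilon_1,r_j\le L^{-1/2}$.

**Definition 2 (Wide and narrow histories).** Let
$$D_m^\rho(f|h)=\sqrt{p^\rho_m(f|h)}-\min_{f'}\sqrt{p^\rho_m(f'|h)},\qquad G^\rho_m(h,\varepsilon)=\{f:D_m^\rho(f|h)\le\varepsilon\},$$
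and $G^\rho(h,\varepsilon)=\prod_mG_m^\rho(h,\varepsilon)$. A history $h$ is *wide* for $\rho$ if $|G_m^\rho(h,\varepsilon_1)|\ge2$ for at least $w$ subpulses. It is *narrow* if it is not wide and $|G^\rho(h,\varepsilon_2)|\ge2$.

In a *guided round*, the radar holds a rule $\rho$ that fits $h_n$ at some level $j$. It plays in $G^\rho(h_n,\varepsilon_1)$ if $h_n$ is wide, and in $G^\rho(h_n,\varepsilon_2)$ otherwise. The round is called wide or narrow if $h_n$ is.

**Lemma 3 (Regret of guided rounds).** Suppose that each pair $(h,j)$ is used in at most $2n_j$ guided rounds. Suppose also that there are at most $2N/k$ wide rounds and at most $2tN/k$ narrow rounds. Then
$$\mathbb E\sum_{\text{guided}}g_n\le C\Gamma\big(1+w\sqrt t/M\big).$$

## IV. Proposed Algorithms

### A. Public Markers

At a wide history, Lemma 2 supplies a near-optimal action in $Z$. Playing it marks the next $k$ histories.

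> **Algorithm 1: OMD with Public Markers (OMD-PM).** Set $t=k$. In each round:
> 1. If $h_n$ is $Z$-marked, call bank 1.
> 2. Otherwise, if $h_n$ has no level, call bank 2.
> 3. Otherwise let $j$ be its level and let $\rho(h_n)$ be the empirical law of its first $n_j$ replies. If $h_n$ is wide, play in $G^\rho(h_n,\varepsilon_1)\cap Z$. If not, play in $G^\rho(h_n,0)$.

The set $Z$ is computed once. Step 3 needs at most $2^w=\mathcal O(k^2M\ln L)$ look-ups in it.

**Theorem 1 (Regret bound for OMD-PM).** If $N\ge4k^2L\Lambda S$, then for every rule $\pi$,
$$\text{U-Regret}_N(\text{OMD-PM})\le C\kappa\sqrt{\frac{NS\Lambda}L}\left(\frac1{\sqrt k}+\frac\Lambda M\right).$$

### B. Keyed Markers

OMD-PM makes no use of narrow rounds. About $\sqrt{k\ln k}$ of them are enough to bias a random score detectably. Put
$$\tau=\sqrt{2k\ln(2k)},\qquad t=\lceil12\tau\rceil.$$

**Definition 3 (Keyed marker).** The *key* $s$ consists of independent variables $s_i(a)$, uniform on $[-1/2,1/2]$, for $i\in[k]$ and $a\in\mathcal A_{\rm R}$. A history is *key-marked* if, for some $1\le o\le o'\le k$, it contains consecutive radar actions $a^o,\dots,a^{o'}$ with $\sum_{i=o}^{o'}s_i(a^i)\ge\tau$.

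Reusing the key creates two difficulties. First, the jammer can store information about the key in the history and use it to cancel the bias. We limit this by capping the number of marking attempts that start at any one history. Second, the radar's own estimates depend on the key. We therefore guide the radar by a posterior sample, which has the same joint law with the key as the true rule has.

> **Algorithm 2: OMD with Keyed Markers (OMD-KM).** The input is a finitely supported prior on rules. Draw the key once. Split the rounds into blocks of length $k$, the last possibly shorter. A history is *saturated* once $\lceil N/S\rceil$ episodes have started at it. In each block:
> 1. **Start.** At the first unsaturated history, if there is one, start the block's only episode. Draw $\rho$ from the posterior. Freeze the levels of all histories until the episode ends.
> 2. **Test.** In each round of the episode, halt the episode before acting if $h_n$ has no level or $\rho$ does not fit $h_n$ at its level.
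> 3. **Act.** If $h_n$ is wide, play the first element of $G^\rho(h_n,\varepsilon_1)\cap Z$. Otherwise play the maximizer of $s_i$ over $G^\rho(h_n,\varepsilon_2)$, where $i$ is the position of the round in the block.
> 4. **End.** End the episode after a wide round, after its $t$-th narrow round, or at the end of the block.
> 5. **Other rounds.** Outside the episode, including a round in which it halts, call bank 1 if $h_n$ is saturated, $Z$-marked or key-marked. Otherwise call bank 2.

### C. Universal Regret Bound

**Theorem 2 (Main upper bound).** Let $L\ge2$, $M,k\ge1$ and $N\ge300k^7J\Lambda S$. There is a radar strategy such that, for every rule $\pi$,
$$\text{U-Regret}_N\le C\kappa\sqrt{\frac{NS\Lambda}L}\left(\frac1{\sqrt k}+\frac{\Lambda^{5/4}}{Mk^{1/4}}\right).\tag{4}$$
OMD-KM satisfies (4) on average over its prior, whatever that prior is.

**Proof sketch.** (i) Posterior sampling and the cap on starts show that only $\mathcal O(N/k^2)$ episodes fail in expectation. (ii) This gives (3), and Lemma 3 covers the remaining rounds. (iii) The minimax theorem removes the prior. Appendix E has the details.

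## V. Lower Bound and Comparison

**Theorem 3 (Lower bound).** Let $L\ge2$, $M\ge3$, $k\ge1$ and $N\ge300k^7J\Lambda S$. With $S_0=L^{2kM}$,
$$R_N^*\ge\frac\kappa C\sqrt{\frac{NS_0}L}\left(\sqrt{\frac{\ln L}k}+\frac1{Mk^{1/4}}\right).$$

**Proof sketch.** In most rounds the jammer makes one radar action clearly best, which scrambles the history. In the other rounds the radar faces a hard choice. These rounds are too rare to carry a marker, yet their histories cover a constant fraction of the $S_0$ histories without special actions. We use two constructions: (i) all subpulses are hard in about $1/k$ of the rounds; (ii) one subpulse is hard in about $1/\sqrt k$ of the rounds. Appendix F has the details.

**Remark 1 (Tightness).** We have $S=S_0(1+|\mathcal B|/L^M)^k$. If $k|\mathcal B|\le L^M$, then $S\le eS_0$. In that case, for $M\ge3$, Theorems 2 and 3 determine $R_N^*$ within a factor $C\Lambda^{7/4}$. OMD-PM is then optimal up to a power of $\Lambda$ whenever $M\ge\sqrt k$.

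The table lists the bounds divided by $\sqrt{N|\mathcal H|}$, omitting $\kappa$ and powers of $\Lambda$.

| Result | Bound |
|---|---|
| OMD-OME [1] | $\sqrt M$ |
| Sparse losses [2], per history | $L^{-1/2}$ |
| Theorem 1 | $L^{-1/2}(k^{-1/2}+M^{-1})$ |
| Theorems 2 (upper) and 3 (lower) | $L^{-1/2}(k^{-1/2}+M^{-1}k^{-1/4})$ |

**Remark 2 (Scope).** The worst-case strategy in Theorem 2 comes from duality, and we do not claim that it can be computed efficiently. The constants are not optimized, so (2) is the better bound for small $k$ and $M$. The lower bound does not cover $M\le2$ or shorter horizons.

## VI. Conclusion

The regret bound obtained by treating each history as a separate learning problem is not optimal against a finite-memory jammer. A radar can use near-ties to mark its own history and reduce the number of histories it must learn. Under the conditions of Remark 1, this gives the minimax universal regret up to logarithmic factors in $k$, $L$ and $M$.

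## Appendix

We generate replies from *stacks*. Given $\pi$, each history $h$ has an independent infinite i.i.d. sequence with law $\pi(h)$, and its $i$-th visit uses the $i$-th entry. This does not change the law of the interaction, and it defines $e_j(\pi,h)$ for every $j$.

We use two standard inequalities. The first is the Hoeffding–Azuma inequality. A martingale with at most $k$ increments, each conditionally in an interval of length one, deviates by $\tau$ in a given direction with probability at most $e^{-2\tau^2/k}=(2k)^{-4}$.

The second follows from the binomial Chernoff bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ for binary relative entropy. With a union bound over $m$ and $f$, it reads
$$\Pr\{e_j(\pi,h)>x\}\le2LMe^{-n_jx^2}.\tag{5}$$

### A. Proof for Lemma 1

Fix $(h,m)$, and let $T_h$ be the number of calls at $h$. Let $x_n$ be the normalized weights, with $x_n(b_{n,m})=0$ if nothing is jammed. Let $Q$ be the least number of times that any frequency is jammed in these calls, so $Q\le T_h/L$.

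Each call multiplies the total weight by $1-\eta x_n(b_{n,m})$. Hence $(1-\eta)^Q\le L\exp(-\eta\sum x_n(b_{n,m}))$. Since $-\ln(1-\eta)\le\eta+\eta^2$,
$$\sum x_n(b_{n,m})-Q\le\eta T_h/L+(\ln L)/\eta.$$
If $f^*$ minimizes $p^\pi_m(\cdot|h)$, then $Q\le\sum\mathbb 1(b_{n,m}=f^*)$. The conditional mean of $x_n(b_{n,m})-\mathbb 1(b_{n,m}=f^*)$ equals that of the $m$-th bracket in $g_n$. Sum over the $V$ histories called, average over $m$ and take expectations. ∎

### B. Proof for Lemma 2

Put each action in $Z$ independently with probability $k^{-2}$. Every product in the statement contains one with $2^w$ elements whose factors have size one or two. There are at most $L^{2M}$ of these. Thus $Z$ misses one of them with probability at most $L^{2M}e^{-2^w/k^2}\le1/e$. By Markov's inequality, $Z$ is too large with probability at most $1/2$. These two probabilities sum to less than one. ∎

### C. Proof for Lemma 3

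**(One round)** Consider a guided round with pair $(h,j)$ and rule $\rho$. Put $\delta=2(r_j+e_j(\pi,h))$. Since $\rho$ fits, $|D^\pi_m-D^\rho_m|\le\delta$ at $h$ for all subpulses and frequencies.

Since $\min_fp_m^\pi(f|h)\le1/L$, the $m$-th bracket in $g_n$ is at most $\psi(D_m^\pi(a_{n,m}|h))$, where $\psi(x)=x^2+2x/\sqrt L$. If the radar plays in $G^\rho(h,\varepsilon)$, each bracket is therefore at most $\psi(2\max\{\varepsilon,\delta\})$.

If the $m$-th bracket is positive, then $a_{n,m}$ and a $\pi$-optimal frequency are distinct elements of $G^\rho_m(h,\max\{\varepsilon,\delta\})$. So, in a round that is not wide, $\delta\le\varepsilon_1$ allows fewer than $w$ positive brackets. If also $\delta\le\varepsilon_2$, there are none unless the round is narrow. Hence
$$g_n\le\psi(2\delta)\mathbb 1(\delta>\varepsilon_1)+\psi(2\varepsilon_1)\mathbb 1(\text{wide})+\frac wM\Big[\psi(2\delta)\mathbb 1(\delta>\varepsilon_2)+\psi(2\varepsilon_2)\mathbb 1(\text{narrow})\Big].\tag{6}$$
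We have $\psi(2\varepsilon)\le8\varepsilon/\sqrt L$ for $\varepsilon\le\varepsilon_1$. The wide terms thus sum to at most $16\Gamma$, and the narrow terms to at most $16\Gamma w\sqrt t/M$.

**(Estimation terms)** By (5), $\Pr\{e_j(\pi,h)>r_j+x\}\le e^{-n_jx^2}$. Also $1/n_j\le r_j^2$. It follows that $\mathbb E\delta^q\le Cr_j^q$ for $1\le q\le5$.

Let $\varepsilon\in\{\varepsilon_1,\varepsilon_2\}$. Using $\mathbb 1(\delta>\varepsilon)\le\min\{1,\delta^3/\varepsilon^3\}$, $r_j\le L^{-1/2}$ and the limit of $2n_j$ rounds per pair,
$$\mathbb E\sum_{\text{guided}}\psi(2\delta)\mathbb 1(\delta>\varepsilon)\le\frac{CS}{\sqrt L}\sum_{j\ge0}\min\left\{\sqrt{(4\Lambda+j)n_j},\ \frac{(4\Lambda+j)^2}{n_j\varepsilon^3}\right\}.$$
Let $j^*$ be the least $j\ge0$ with $n_j\ge\Lambda/\varepsilon^2$. Since $\Lambda/\varepsilon^2\le ktn_0$, we have $j^*\le C\Lambda$.

For $j<j^*$, use the first entry of the minimum. The resulting geometric sum is at most $C\Lambda/\varepsilon$. For $j=j^*+l$, the second entry is at most $C(1+l)^22^{-l}\Lambda/\varepsilon$. The right side is therefore at most $CS\Lambda/(\varepsilon\sqrt L)$. This equals $C\Gamma$ for $\varepsilon_1$ and $C\Gamma\sqrt t$ for $\varepsilon_2$. Substituting in (6) proves the lemma. ∎

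### D. Proof for Theorem 1

Bank 1 is called at no more than $2S/k$ histories. Bank 2 is called at most $n_0S\le2N/k^2$ times. So (3) holds.

The other rounds are guided, and each pair $(h,j)$ is used at most $n_j$ times. A wide round is followed by $k$ marked histories, so there are at most $2N/k$ wide rounds. Lemma 3 with $t=k$ completes the proof. ∎

### E. Proof for Theorem 2

Draw $\pi$ from the prior, independently of the key, and run OMD-KM. There are at most $2N/k$ episodes, and $n_0\ge k^5J$.

**(Guided rounds)** Every round played in Step 3 is guided. Levels are frozen for at most $k$ rounds, so a pair $(h,j)$ is used at most $n_j+k\le2n_j$ times. An episode has at most one wide round and at most $t$ narrow rounds. Lemma 3 therefore applies, conditionally on $\pi$. Since $w\le C\Lambda$ and $t\le C\sqrt{k\Lambda}$, the prior average of the regret satisfies (4) once we establish (3).

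**(Bank 1)** At most $2S/k$ histories are $Z$-marked. At most $(2N/k)/(N/S)=2S/k$ become saturated. For a fixed history, Definition 3 involves at most $k^3$ sums, each of at most $k$ independent centered terms. The history is thus key-marked with probability at most $k^3(2k)^{-4}\le1/k$. Hence $\mathbb EV\le5S/k$.

**(Failed episodes)** The *score* of an episode is the sum of $s_i(a)$ over its rounds that are not wide, where $a$ is the action played at position $i$. An episode *fails* if

- (a) it halts at a history with no level;
- (b) it halts because $\rho$ does not fit; or
- (c) it ends at its $t$-th narrow round with score below $\tau$.

Within a block, all histories before the episode are saturated. If the episode does not fail, all histories after it are marked. Bank 2 is therefore called only in blocks with a failed episode. It suffices to bound the expected number of failures by $10N/k^2$.

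A failure of type (a) adds a visit to a history that had fewer than $n_0$ visits when the episode started. There are at most $n_0S\le2N/k^2$ such failures.

**(Simulated episodes)** The *simulation* $(\rho,h,o)$ starts at history $h$ and position $o$ of a full block. It follows Steps 3 and 4 with rule $\rho$ and key $s$, and omits Step 2. Its replies are fresh draws from $\rho$.

Consider a real episode that starts at $(h,o)$. Let $\mathcal I$ be all the radar's information just before it draws $\rho$, including the key. Define two functions of a rule $\rho$ and of $\mathcal I$:

- $B(\rho)$ is the probability, over simulated replies, that the simulation $(\rho,h,o)$ either ends as in (c) or meets a history that has a frozen level at which $\rho$ does not fit.
- $X(\rho)$ is the largest TV distance between $\rho(h')$ and the empirical law of the first $n_0$ replies at $h'$, over histories $h'$ with a frozen level. It is zero if there are none.

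Couple the real episode and the simulation maximally, one reply at a time. The real episode acts only at histories with a level. So, while the two runs agree, each reply separates them with probability at most $X(\rho)+X(\pi)$. Hence
$$\Pr\{\text{(b) or (c)}\mid\mathcal I,\pi,\rho\}\le B(\rho)+kX(\rho)+kX(\pi).$$
Given $\mathcal I$, the rules $\rho$ and $\pi$ have the same law. Whether an episode starts in a given round is determined by $\mathcal I$. The expected number of failures of types (b) and (c) is therefore at most
$$\mathbb E\sum_{\text{episodes}}\big[B(\pi)+2kX(\pi)\big].\tag{7}$$

**(Bounding $X$)** We have $X(\pi)\le X^*$, where $X^*$ is the same maximum taken over all stacks. This is a maximum of $S2^J$ centered empirical frequencies, each sub-Gaussian with variance proxy $1/(4n_0)$. Since $S\le J^{2k}$,
$$\mathbb EX^*\le\sqrt{\ln(S2^J)/(2n_0)}\le\sqrt{kJ/n_0}\le k^{-2}.$$
The $X$ terms contribute at most $4N/k^2$ to (7).

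**(Bounding $B$)** Call $h'$ *irregular* if $e_j(\pi,h')>r_j$ for some $j$. Given $\pi$, this depends only on the stack of $h'$. By (5), its probability is at most $\sum_j2LMe^{-4\Lambda-j}\le k^{-4}$.

Let $B^*(h,o)$ be the probability that the simulation $(\pi,h,o)$ meets an irregular history or ends as in (c), given $\pi$, the key and the stacks. An episode starting at $(h,o)$ has $B(\pi)\le B^*(h,o)$. By the cap on starts, on every sample path,
$$\sum_{\text{episodes}}B(\pi)\le\lceil N/S\rceil\sum_{h\in\mathcal H}\sum_{o=1}^kB^*(h,o).\tag{8}$$

Now fix $(h,o)$ and $\pi$. The simulation is independent of the stacks, so it meets an irregular history with probability at most $k^{-3}$.

Its history at position $i$ depends only on earlier simulated replies and on $s_o,\dots,s_{i-1}$. The values $s_i(\cdot)$ are independent of these. Each increment of the score thus lies in $[-1/2,1/2]$ and has nonnegative conditional mean. In a narrow round the increment is the maximum of at least two uniform variables, so its conditional mean is at least $1/6$.

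In case (c), the conditional means sum to at least $t/6\ge2\tau$, while the score is below $\tau$. By Hoeffding–Azuma, this has probability at most $(2k)^{-4}$. Therefore $\mathbb EB^*(h,o)\le2k^{-3}$, and (8) has expectation at most $4N/k^2$.

The expected number of failures is at most $(2+4+4)N/k^2$. This proves (3).

**(Removing the prior)** There are finitely many deterministic radar strategies for $N$ rounds, and every randomized strategy is a mixture of them. Each rule gives a bounded vector of values $\mathbb E\sum g_n$, indexed by these strategies. Apply the minimax theorem to the simplex of mixtures and the convex hull of these vectors. It shows that the least worst-case value equals the supremum, over finitely supported priors, of the least average value (see also [11]). We have bounded the latter, so one mixture satisfies (4) for every rule. ∎

### F. Proof for Theorem 3

The jammer uses only actions in $\mathbb Z_L^M$. It reads any special action in the initial history as the zero vector. Let $\mathcal H_0$ be the set of $S_0$ histories without special actions. Arithmetic on frequencies is modulo $L$. Write $\bar b=\sum_mb_m$, and note that $b\mapsto(\bar b,b_2,\dots,b_M)$ is a bijection.

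**(Base rule)** Let $\mu_n=a_{n-k+1,2}$ if $k\ge2$, and $\mu_n=0$ if $k=1$. The rule $\pi_0$ has a parameter $\alpha$ and generates $b_n$ as follows.

1. Draw $b_{n,2},\dots,b_{n,M}$ independently and uniformly.
2. Draw an independent coin $\xi_n$ with $\Pr\{\xi_n=1\}=\alpha$. Let $z_n$ be uniform on $\mathbb Z_L$ if $\xi_n=1$, and zero otherwise.
3. Choose $b_{n,1}$ so that $\bar b_n=\mu_n+z_n$.

Because $M\ge3$, the coordinates of $b_n$ are uniform and pairwise independent given $h_n$. The value $\bar b_n-\mu_n$ is a function of $h_{n+1}$. Call $h_{n+1}$ *open* if this value is nonzero.

Next we define *permitted sets* $K_m(h_n)$. Put $y_{n,0}=a_{n-k,3}$ and $y_{n,1}=\bar b_{n-k}$. By default, $K_1=\{d_n\}$ and $K_m=\{b_{n-k,m}\}$ for $m\ge2$. The two constructions specify $\alpha$, $d_n$ and the exceptions.

- **Construction I.** Take $\alpha=1/(8k)$ and $d_n=y_{n,0}$. At open histories, $K_m=\mathbb Z_L$ for every $m$.
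- **Construction II** (for $k\ge2$). Take $\alpha=1/(3\sqrt k)$ and $d_n=y_{n,\chi}$, where $\chi$ is the parity of $b_{n-1,2}\in\{0,\dots,L-1\}$. At open histories, $K_1=\{d_n,d_n+1\}$.

An action is permitted if it lies in $\prod_mK_m$.

**Lemma 4 (Spreading).** In either construction, suppose that in rounds $n-4k,\dots,n-1$ the jammer follows $\pi_0$ and the radar plays only permitted actions. The starting history is arbitrary. Then for every fixed $W\subseteq\mathcal H_0$ with $|W|\le S_0/64$,
$$\Pr\{h_n\text{ is open and }h_n\notin W\}\ge\alpha/8.$$

The proof is in Appendix G.

**(Hard rules)** Call a subpulse *free* if its permitted set at open histories has more than one element. Let $D$ be the size of that set, and let $\varphi$ be the fraction of subpulses that are free. Thus $(D,\varphi)=(L,1)$ in Construction I and $(2,1/M)$ in Construction II. Set
$$\nu=\lceil\alpha N/S_0\rceil,\qquad\gamma=\frac\alpha{160k},\qquad\lambda^2=\frac{10^{-5}L\ln D}\nu.$$
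We have $\alpha\ge1/(8k)$ and $M^2L\le\frac94L^M$. With the assumption on $N$, these give
$$5k\le\nu\le2\alpha N/S_0,\qquad\lambda kM\le\gamma.$$

Let $Q_h$ be the product law whose $m$-th marginal is uniform on $\mathbb Z_L\setminus K_m(h)$, or on $\mathbb Z_L$ if that set is empty. Draw $\omega_m(h)$ uniformly from $K_m(h)$, independently for all $(h,m)$. Define
$$\pi_\omega(b|h)=(1-\gamma)\pi_0(b|h)\Big[1+\lambda\sum_m\Big(\frac1L-\mathbb 1(b_m=\omega_m(h))\Big)\Big]+\gamma Q_h(b).\tag{9}$$
This is a probability law within TV distance $2\gamma$ of $\pi_0(h)$. By pairwise independence, its $m$-th marginal is
$$\frac{1-\gamma}L\Big[1+\frac\lambda L-\lambda\mathbb 1(f=\omega_m(h))\Big]+\gamma Q_{h,m}(f).$$
So $\omega_m(h)$ is the best frequency. Every other frequency is worse by at least $\lambda/(2L)$, and every frequency outside $K_m(h)$ is worse by at least $\gamma/L$.

Fix a radar strategy and let $\mathcal R=\mathbb E\sum_ng_n$, averaged also over $\omega$. Let $\Phi$ count the rounds whose action is not permitted. Then
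$$\mathcal R\ge\frac{\gamma}{LM}\,\mathbb E\Phi\ge\frac\lambda L\,k\,\mathbb E\Phi.\tag{10}$$

**(Counting early visits)** A visit to an open history in $\mathcal H_0$ is *early* if that history has fewer than $2\nu$ earlier visits. Let $A$ count the early visits. Let $W$ be the growing set of open histories in $\mathcal H_0$ with at least $\nu$ visits. Let $q$ be the probability that $|W|>S_0/64$ at the end. Then $\mathbb EA\ge q\alpha N/64$.

Split time into at least $N/(10k)$ complete stretches of $5k$ rounds. Each starts with $|W|\le S_0/64$ with probability at least $1-q$. Condition on such a start and on $\omega$, and fix $W$ at its value there.

Compare the stretch with a run in which the jammer uses $\pi_0$ and every non-permitted action is replaced by a permitted one. Couple the two runs until their replies differ or the real radar plays a non-permitted action. The first event has probability at most $10k\gamma=\alpha/16$. Let $q'$ be the conditional probability that the real radar plays a non-permitted action in the stretch.

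By Lemma 4, each of the last $k$ rounds visits an open history outside $W$ with probability at least $\alpha/16-q'$. Such a visit is early, because $\nu\ge5k$. Summing over stretches gives $\mathbb EA\ge(1-q)\alpha N/160-k\,\mathbb E\Phi$. Whether or not $q\le1/2$, we conclude that
$$\mathbb EA+k\,\mathbb E\Phi\ge\alpha N/320.\tag{11}$$

**(Cost of early visits)** Fix a free subpulse $m$, and condition on $\omega_{m'}(h)$ for all $h$ and all $m'\ne m$. The prior and the likelihood factor over histories. The posterior of $\omega_m(h)$ therefore depends only on the replies seen at $h$.

For open $h\in\mathcal H_0$ and $0\le i<2\nu$, call $(h,i)$ *revealing* if the posterior after the first $i$ stack entries gives some frequency mass above $3/4$. Such a posterior has relative entropy at least $\mathrm{kl}(3/4,1/D)\ge(\ln D)/6$ from the prior.

Delete the $m$-th summand in (9) to obtain a reference law. It does not depend on $\omega_m(h)$, and it is at least $(1-\gamma)\pi_0(\cdot|h)/2$ pointwise. The $\chi^2$-divergence of $\pi_\omega(h)$ from it is thus at most $2\lambda^2/L$, and so is the relative entropy. Hence $i$ replies carry mutual information at most $2i\lambda^2/L$ about $\omega_m(h)$.

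By Markov's inequality, $(h,i)$ is revealing with probability at most $24\nu\lambda^2/(L\ln D)=24\cdot10^{-5}$. There are at most $2\nu S_0\le4\alpha N$ pairs. The expected number of revealing pairs is therefore at most $\alpha N/640$.

At an early visit that is not revealing, the radar misses $\omega_m(h)$ with conditional probability at least $1/4$. Summing over the free subpulses,
$$\mathcal R\ge\frac{\varphi\lambda}{8L}\Big(\mathbb EA-\frac{\alpha N}{640}\Big).\tag{12}$$

**(Final regret bound)** Add (10) and (12), and use (11):
$$2\mathcal R\ge\frac{\varphi\lambda}{8L}\cdot\frac{\alpha N}{640}\ge\frac\varphi C\sqrt{\frac{\alpha NS_0\ln D}L}.$$
Some $\omega$ attains this average. Construction I gives the first term of the theorem and Construction II the second. For $k=1$, the first term already dominates the second. ∎

### G. Proof for Lemma 4

**(Independent sources)** Suppose that the default permitted sets apply to subpulses $m\ge2$ in rounds $n-4k+1,\dots,n-1$. Then for $n-k\le l\le n-1$,
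$$a_{l,m}=b_{l-k,m}\ \ (m\ge2),\qquad y_{l,0}=b_{l-2k,3}.$$
If $k\ge2$, we also have
$$\mu_l=b_{l-2k+1,2}\ \ (l\le n-2),\qquad y_{l,1}=b_{l-3k+1,2}+z_{l-k}.$$
In subpulse 2, these formulas use the disjoint ranges of rounds $[n-2k,n-k-1]$, $[n-3k+1,n-2k-1]$ and $[n-4k+1,n-3k]$. In subpulse 3, they use $[n-2k,n-k-1]$ and $[n-3k,n-2k-1]$. The displayed variables, which we call *sources*, are therefore independent and uniform, even given all the $\xi_i$ and $z_i$.

**(Construction I)** With probability at least $\alpha(1-4k\alpha)=\alpha/2$, we have $\xi_{n-1}=1$ and $\xi_i=0$ for $n-4k\le i\le n-2$. On this event none of $h_{n-4k+1},\dots,h_{n-1}$ is open. So $a_{l,1}=y_{l,0}$, and $\bar b_l=\mu_l$ for $l\le n-2$.

The value $\bar b_{n-1}$ and the coordinates $b_{l,m}$ with $m\ge2$ are fresh and uniform. Hence $h_n$ is conditionally uniform on $\mathcal H_0$. It is open with probability at least $1/2$ and lies in $W$ with probability at most $1/64$. This proves the claim for Construction I.

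**(Construction II: a density to track)** Here the defaults always apply to $m\ge2$. All densities and $L^2$ norms below are taken with respect to uniform probability measures. For $n-k\le i\le n-1$, let $V_i$ list the following variables:

- $a_{l,m}$ for $m\ge2$ and $n-k\le l\le n-1$;
- $a_{l,1}$ for $n-k\le l\le i$, and $b_l$ for $n-k\le l<i$;
- $\mu_l$ for $i\le l\le n-2$, and $(y_{l,0},y_{l,1})$ for $i<l\le n-1$.

Let $f_i$ be the density of $V_i$. The value $d_{n-k}$ is one of two sources, selected by a third source. So $V_{n-k}$ would be uniform if $a_{n-k,1}$ were replaced by $d_{n-k}$. Since $a_{n-k,1}-d_{n-k}\in\{0,1\}$, we get $f_{n-k}\le2$ pointwise and $\|f_{n-k}\|^2\le2$.

**(Construction II: one step)** Write $V_i=(v,\mu,y_0,y_1)$, where $\mu=\mu_i$ and $(y_0,y_1)$ is the pair for round $i+1$. Let $\beta=(b_{i,2},\dots,b_{i,M})$. Up to a fixed bijection,
$$V_{i+1}=(v,\ \mu+z_i,\ \beta,\ y_\chi+u).$$
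Here $\chi$ is the parity of $b_{i,2}$, and it takes each value with probability at most $2/3$. The radar chooses $u\in\{0,1\}$, with $u=0$ whenever $\xi_i=0$. The triple $(\beta,\xi_i,z_i)$ is independent of $V_i$.

Let $F$ be the density of $(v,\mu+z_i,y_0,y_1)$. It is a mixture of shifts of $f_i$, so $\|F\|\le\|f_i\|$. Let $F_0$, $F_1$ and $\bar F$ be the averages of $F$ over $y_1$, over $y_0$ and over both, respectively. Then $\bar F$, $F_0-\bar F$ and $F_1-\bar F$ are projections of $F$ onto mutually orthogonal subspaces.

If $u$ were always zero, $V_{i+1}$ would have density $\tilde F=F_\chi$. By orthogonality,
$$\|\tilde F-\bar F\|^2\le\tfrac23\big(\|F_0-\bar F\|^2+\|F_1-\bar F\|^2\big)\le\tfrac23\big(\|F\|^2-\|\bar F\|^2\big).\tag{13}$$

Given $\xi_i=1$, let $\zeta$ be the sub-density of $(v,\mu+z_i,\beta,y_\chi)$ on the event $u=1$. It is bounded pointwise by the conditional density of that vector. That density is again obtained from $f_i$ by shifting and averaging, so $\|\zeta\|\le\|f_i\|$.

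The true density is $f_{i+1}=\tilde F+\alpha E$, where $E(\cdot,y)=\zeta(\cdot,y-1)-\zeta(\cdot,y)$. Since $\zeta\ge0$, we have $\|E\|^2\le2\|f_i\|^2$. Both $E$ and $\tilde F-\bar F$ average to zero over the last coordinate, so both are orthogonal to $\bar F$. With (13), this gives
$$\begin{aligned}\|f_{i+1}\|^2&=\|\bar F\|^2+\|\tilde F-\bar F+\alpha E\|^2\\&\le\|\bar F\|^2+\tfrac32\|\tilde F-\bar F\|^2+3\alpha^2\|E\|^2\le(1+6\alpha^2)\|f_i\|^2.\end{aligned}$$

**(Construction II: conclusion)** Iterating gives $\|f_{n-1}\|^2\le2e^{6k\alpha^2}=2e^{2/3}\le4$. The history $h_n$ consists of $V_{n-1}$ and $b_{n-1}$. Given $\xi_{n-1}=1$, the reply $b_{n-1}$ is uniform and independent of $V_{n-1}$. The conditional density of $h_n$ thus has squared norm at most $4$.

By Cauchy–Schwarz, $h_n\in W$ with conditional probability at most $2\sqrt{|W|/S_0}\le1/4$. It is open with conditional probability at least $1/2$. The required probability is therefore at least $\alpha/4$. ∎
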